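# One Neuron Is Enough: Exponential Lower Bounds for Active Preference Collection

Claude

*Autonomous unpublished manuscript*

## Abstract

Active contextual dueling bandits use pairwise comparisons to learn a policy that is near-optimal in every context. For linear rewards in dimension $d$, a gap of $\varepsilon$ costs $\tilde\Theta(d^2/\varepsilon^2)$ comparisons, and recent work extends the framework to neural rewards. We show that no such extension can have a sample complexity polynomial in the size of the network. A single leaky ReLU neuron with known slope requires $e^{\Omega(d)}/\varepsilon^2$ comparisons, even with two arms and no saturation of the preference model. The same instances are easy to learn from ratings and easy for regret minimization. We give an upper bound with the same exponential growth rate for all but countably many slopes, and show that the cost is polynomial exactly when the slope is within $O(d^{-1/2})$ of one. An infinitely differentiable activation can also be exponentially hard. In contrast, sigmoid, tanh, softplus and sine neurons need only $\tilde O(\mathrm{poly}(d)/\varepsilon^2)$ comparisons.

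## 1 Introduction

Preference labels are costly, so a learner should choose carefully which comparisons to request. Mehta et al. (2023) and Das et al. (2024) formalize this choice as an *active contextual dueling bandit*. The learner picks a context and two arms, and observes which arm is preferred. It is judged by the sub-optimality gap of its final policy in the worst context. For bounded linear rewards, the optimal gap after $T$ labels is $\tilde\Theta(d/\sqrt T)$ (Das et al., 2024).

Verma et al. (2025) bring non-linear rewards into this framework. For their algorithm, Neural-ADB, they state a gap of $\tilde O((\tilde d/T)^{1/2})$, where $\tilde d$ is an effective dimension of the neural tangent features. They also state a regret bound governed by $\tilde d$. As they note, $\tilde d$ can grow linearly in $T$. The natural improvement would replace it by a measure of the reward model itself, such as its number of parameters or its eluder dimension. This leads to the following question:

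***If a non-linear reward is easy to learn from ratings and admits low dueling regret, is it also easy to learn from actively chosen comparisons?***

The answer is no, already for one neuron $f(x)=g(\langle\theta,x\rangle)$ with a known activation whose slopes lie in $[\alpha,1]$. This model ranks arms exactly as a linear model does, and it changes reward differences only by a bounded factor. The obstacle is that a comparison reveals a *difference* of two activations. Such a difference can be constant along a segment of parameters and then change sign further along the same line.

Our contributions are as follows.

- **Exponential lower bounds (Section 3).** A leaky ReLU with slope $\alpha$ requires $\Omega\big((\frac{1+\alpha}{2\sqrt\alpha})^{d-2}/(d\varepsilon)^2\big)$ comparisons for small $\varepsilon$. For the common choice $\alpha=0.01$, the base exceeds $5$. An exponential bound also holds for a $C^\infty$ activation.
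- **A matching upper bound (Section 4).** The cost is governed by the approximate rank of the identity matrix. This identifies the exponential growth rate and gives a sharp threshold for polynomial cost at $1-\alpha\asymp d^{-1/2}$.
- **Polynomial bounds for common analytic activations (Sections 4 and 5).** For a class that includes sigmoid, tanh, softplus and sine, the cost is $\tilde O(d^{k+1}/\varepsilon^2)$, with $k$ depending only on the activation. No single exponent works for the whole class. For the sigmoid, the cost is $\tilde\Theta(d^2/\varepsilon^2)$.

## 2 Problem Setting

**Active contextual dueling bandit.** An instance has a context set $\mathcal C$, a finite arm set $\mathcal A$, and a known feature map $\varphi:\mathcal C\times\mathcal A\to\mathbb B^d$, where $\mathbb B^d$ is the Euclidean unit ball. In round $t$, the learner adaptively selects a triplet $q_t=(c_t,a_t,b_t)$ and observes a label $y_t\in\{0,1\}$. The two arms may coincide.

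**Preference model.** The latent reward is $f(x)=g(\langle\theta,x\rangle)$ for an unknown $\theta\in\mathbb B^d$. We call $\langle\theta,x\rangle$ the *score* of $x$. The reward difference of a triplet $q=(c,a,b)$ is
$$m_\theta(q)=g(\langle\theta,\varphi(c,a)\rangle)-g(\langle\theta,\varphi(c,b)\rangle).$$
Labels follow the Bradley–Terry–Luce model, so $y_t=1$ with probability $\mu(m_\theta(q_t))$, where $\mu(x)=1/(1+e^{-x})$.

**Assumption 1.** *The activation $g$ is known and belongs to $\mathcal G_\alpha$ for some $\alpha\in(0,1)$. That is,*
$$\alpha(s-t)\le g(s)-g(t)\le s-t\qquad\text{for all }-1\le t\le s\le1.$$

The main example is the leaky ReLU $g_\alpha(t)=\max\{t,\alpha t\}$. Since $|m_\theta|\le2$, the usual curvature constant $\kappa_\mu=\inf_q\dot\mu(m_\theta(q))$ is at least $\dot\mu(2)>1/10$. Saturation therefore plays no role. We measure non-linearity by
$$\eta=\frac{1-\alpha}{1+\alpha}.$$

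**Performance measure.** The worst sub-optimality gap of a policy $\pi:\mathcal C\to\mathcal A$ is
$$\Delta^\pi=\sup_{c\in\mathcal C}\max_{a\in\mathcal A}m_\theta(c,a,\pi(c)).$$
Let $T^\star_g(d,\varepsilon,\delta)$ be the least $T$ such that every instance has a learner that uses $T$ labels and, for every $\theta$, achieves $\Delta^\pi\le\varepsilon$ with probability at least $1-\delta$. Throughout, $d\ge3$, $\varepsilon\in(0,1)$ and $\delta\in(0,1/8]$.

**Perturbed identity matrices.** For $\beta\in(0,1)$, let $N(d,\beta)$ be the largest order of a real square matrix with rank at most $d$, unit diagonal, and off-diagonal entries in $[-\beta,\beta]$. Let $N_0(d,\beta)\le N(d,\beta)$ be the same maximum over Gram matrices of unit vectors. Fact 1 in Appendix A collects known estimates of both quantities.

## 3 Lower Bounds for Active Preference Collection

**Theorem 1 (Leaky ReLU).** *Let $\tau\in(0,1]$ and $\eta_\tau=\frac{1-\alpha}{1+\alpha+2\alpha\tau}$. If $\varepsilon\le\alpha\eta\tau/(4\sqrt d)$, then*
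$$T^\star_{g_\alpha}(d,\varepsilon,\delta)\ \ge\ \frac{\tau^2\,N(d-1,\eta_\tau)}{2\varepsilon^2}\,\log\frac1{4\delta}.$$
*With $N_0$ in place of $N$, the bound holds for all $\varepsilon\le\alpha\eta\tau/4$. The hard instances have two arms.*

**Proof sketch.** Give the two arms scores proportional to $w+1$ and $(w-1)/\alpha$. For $|w|\le1$, the scores lie on opposite sides of the kink, and their reward difference does not depend on $w$. For $w>1/\eta$, the preference is reversed. A perturbed identity matrix provides exponentially many parameters, each of which moves $w$ out of $[-1,1]$ in exactly one context. All other contexts produce the same label distribution as before, so the learner must test the contexts one at a time. Complete proofs of all results are in Appendix A.

**Corollary 1.** *The leaky ReLU satisfies*
$$T^\star_{g_\alpha}\ge\frac{e^{\eta^2(d-2)/8}}{2\varepsilon^2}\log\frac1{4\delta}\qquad\text{for }\varepsilon\le\frac{\alpha\eta}4,$$
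$$T^\star_{g_\alpha}\ge\frac{1}{4d^2\varepsilon^2}\Big(\frac{1+\alpha}{2\sqrt\alpha}\Big)^{d-2}\log\frac1{4\delta}\qquad\text{for }\varepsilon\le\frac{\alpha\eta}{4d}.$$

This limits how far the guarantee of Neural-ADB can be improved. Suppose a learner ensures $\Delta^\pi\le\sqrt{D/T}$ with probability $7/8$ on all leaky ReLU instances. The first bound then forces
$$D\ge c_\alpha\min\{T,\ e^{\eta^2d/8}\}$$
for some $c_\alpha>0$, although the reward has only $d$ parameters.

The next result shows that the kink is not essential.

**Theorem 2 (Smooth activations).**

1. *There is a $C^\infty$ activation $g\in\mathcal G_{1/10}$ such that, for all $\varepsilon\le1/180$,*
$$T^\star_g(d,\varepsilon,\delta)\ge\frac{(16/15)^{(d-2)/2}}{72\,\varepsilon^2}\log\frac1{4\delta}.$$
2. *For every integer $k\ge1$, there are a polynomial $g\in\mathcal G_{1/10}$ and $c_k>0$ such that $T^\star_g\ge c_kd^k/\varepsilon^2$ for all large $d$ and all $\varepsilon\le1/(180\sqrt d)$.*

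The proof uses an activation that is logarithmic on an interval. On that interval, two proportional scores have a constant reward difference.

## 4 Algorithm for Active Preference Collection

Our algorithm, Verify-ADB, maintains a guess of the reward differences. It draws each query from a design that would expose any serious sign error in that guess. We use it to bound sample complexity, and it is not computationally efficient.

### 4.1 Reward difference estimation

Fix a budget $T$ and a $1/(2T)$-net $\Theta\subset\mathbb B^d$ with $|\Theta|\le(1+4T)^d$. Let $\theta^\circ\in\Theta$ be a point nearest to $\theta$, so that $|m_\theta-m_{\theta^\circ}|\le1/T$. Let $\nu_t$ be the posterior on $\Theta$ before round $t$, starting from the uniform prior. The guess in round $t$ is
$$r_t(q)=\mu^{-1}\big(\mathbb E_{\vartheta\sim\nu_t}\,\mu(m_\vartheta(q))\big).\tag{1}$$
It takes values in $[-2,2]$ and satisfies $r_t(c,a,b)=-r_t(c,b,a)$.

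### 4.2 Verify-ADB

Set $\zeta=\varepsilon/3$. A parameter $\vartheta$ *refutes* a guess $r$ if some triplet $q$ has $r(q)\ge0$ and $m_\vartheta(q)<-\zeta$. A distribution $\rho$ on triplets is an *$H$-design* for $r$ if
$$\mathbb E_{q\sim\rho}\big(r(q)-m_\vartheta(q)\big)^2\ge\zeta^2/H\qquad\text{for every }\vartheta\in\Theta\text{ that refutes }r.$$

> **Verify-ADB** (inputs $T,H,\varepsilon$)
>
> 1. For $t=1,\dots,T$, compute $r_t$ by (1), choose an $H$-design $\rho_t$ for $r_t$, query $q_t\sim\rho_t$, and update the posterior.
> 2. In each context $c$, write $a\to b$ if $r_t(c,a,b)\ge0$ in at least $T/2$ rounds.
> 3. Return a policy with $\pi(c)\in\arg\max_a|\{b:a\to b\}|$.

### 4.3 Theoretical Results

The main task is to show that good designs exist. The following condition yields designs with polynomial $H$.

**Definition 1.** An activation $g$ is *tame of order $k$* if there is a real power series $\Psi(s,t)=\sum\psi_{\ell\ell'}s^\ell t^{\ell'}$ such that:

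1. $\sum_{\ell+\ell'>k}|\psi_{\ell\ell'}|<1$;
2. $\Psi\ge1$ on $[-1,1]^2$;
3. $(g(s)-g(t))\Psi(s,t)$ agrees on $[-1,1]^2$ with a polynomial of degree at most $k$.

To show that $g$ is tame of some order, it suffices to find a positive $\Psi$ with absolutely summable coefficients that makes the product a polynomial. One then rescales $\Psi$ and takes $k$ large.

**Lemma 1 (Designs).** *Every guess has an $H$-design with*

1. *$H=2N(d+1,\eta)/(\alpha\eta)^2$, for any $g\in\mathcal G_\alpha$;*
2. *$H=C_g\binom{d+k}{k}$, if $g$ is tame of order $k$, where $C_g\ge1$ does not depend on $d$ or $\varepsilon$.*

**Proof sketch.** By duality, it suffices to consider a prior over refuting parameters. If these parameters are rarely detected at one another's witnessing triplets, they yield a large perturbed identity matrix. This proves part 1. For part 2, multiplying the matrix of discrepancies entrywise by $\Psi$ and normalizing its rows gives a low-rank matrix plus a remainder of small nuclear norm. Its trace is large, so its Frobenius norm cannot be small.

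**Lemma 2 (Estimation).** *For any adaptively chosen distributions $\rho_t$, with probability at least $1-\delta$,*
$$\sum_{t=1}^T\mathbb E_{q\sim\rho_t}\big(r_t(q)-m_{\theta^\circ}(q)\big)^2\le\Gamma_T:=100\,d\log(1+4T)+200\log(e/\delta).$$

Combining the two lemmas gives our upper bounds.

**Theorem 3 (All activations).** *For $g\in\mathcal G_\alpha$ and $H=2N(d+1,\eta)/(\alpha\eta)^2$,*
$$T^\star_g(d,\varepsilon,\delta)=O\Big(\frac H{\varepsilon^2}\Big(d\log\frac{Hd}\varepsilon+\log\frac1\delta\Big)\Big).$$

**Theorem 4 (Tame activations).** *If $g\in\mathcal G_\alpha$ is tame of order $k$, then*
$$T^\star_g(d,\varepsilon,\delta)=O_{g,k}\Big(\frac{d^k}{\varepsilon^2}\Big(d\log\frac d\varepsilon+\log\frac1\delta\Big)\Big).$$

The exponent in Theorem 4 does not depend on $\varepsilon$. Truncating a geometrically convergent series for $g$ and running a linear method would give only $d^{O(\log(1/\varepsilon))}$ features. Our argument truncates $\Psi$ at *constant* accuracy, because a sign error is always a large relative error. Theorem 2 shows that the exponent must depend on $g$.

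Theorems 1 and 3 involve the same extremal quantity, which gives the following consequences. Let $E(\beta)=\limsup_d\frac1d\log N(d,\beta)$.

**Corollary 2.**

1. *For all but countably many $\alpha\in(0,1)$,*
$$\limsup_{d\to\infty}\tfrac1d\log T^\star_{g_\alpha}(d,d^{-2},\tfrac18)=E(\eta),$$
*and no activation in $\mathcal G_\alpha$ has a larger rate. For every $\alpha$,*
$$\log\frac{1+\alpha}{2\sqrt\alpha}\le E(\eta)\le\frac12\log\frac1\alpha+O(1).$$
2. *Let $\alpha_d\in[1/2,1)$. Then $T^\star_{g_{\alpha_d}}(d,\varepsilon,\frac18)$ is bounded by a polynomial in $d/\varepsilon$ if and only if $1-\alpha_d=O(d^{-1/2})$.*

### 4.4 Comparison with Ratings and Regret Minimization

The exponential cost disappears if we change either the feedback or the objective. The following bounds use standard arguments, and we include them to complete the separation.

**Proposition 1.** *Let $g\in\mathcal G_\alpha$.*

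1. *If the learner can observe rewards with 1-sub-Gaussian noise, then $O\big(d^3(\alpha\varepsilon)^{-2}\log(d/\delta)\big)$ ratings give $\Delta^\pi\le\varepsilon$ with probability at least $1-\delta$.*
2. *With two arms, comparison feedback and adversarial contexts, there is a learner whose regret*
$$\sum_{t=1}^T\max_a\tfrac12\big[m_\theta(c_t,a,a_t)+m_\theta(c_t,a,b_t)\big]$$
*has expectation $O(\sqrt{dT\log T})$.*

A regret minimizer pays for an exceptional context only when that context is presented, and it can then learn from it. An active learner has to find the context itself.

## 5 Examples

**Proposition 2.** *The following activations in $\mathcal G_\alpha$ are tame:*

1. *every polynomial;*
2. *every $g$ with an injective holomorphic extension to a disc $|z|<R$ with $R>1$, including $\sin t$ and $\log(1+e^t)$;*
3. *$\tanh(Rt)/R$, for every $R>0$.*

*The sigmoid $\mu$ is tame of order $1$, and the sine is tame of order $2$. Conversely, every $g\in\mathcal G_\alpha$ satisfies $T^\star_g\ge\alpha^2d^2/(9\varepsilon^2)$ for $\varepsilon\le\alpha/3$.*

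The table summarizes the resulting costs for small $\varepsilon$, up to logarithmic factors. In every row, $\tilde O(d^3/\varepsilon^2)$ ratings suffice.

| Activation | Number of comparisons |
|---|---|
| Sigmoid | $\Theta(d^2/\varepsilon^2)$ |
| Sine | $O(d^3/\varepsilon^2)$ |
| Softplus, or tanh at any fixed scale | $d^{O(1)}/\varepsilon^2$ |
| The $C^\infty$ activation of Theorem 2 | $e^{\Theta(d)}/\varepsilon^2$ |
| Leaky ReLU with any fixed $\alpha\in(0,1)$ | $e^{\Theta(d)}/\varepsilon^2$ |

## 6 Related Work

**Active contextual dueling bandits.** Das et al. (2024) prove an $\Omega(d/\sqrt T)$ lower bound for linear rewards. They also give an upper bound for general preference classes in terms of eluder dimension. We take our question from Verma et al. (2025), but do not use their bounds. Their Theorem 1 needs an additional diversity assumption. With $z_s\equiv e_1$ and $\Sigma_{\max}=I$, the norm $\|e_2\|_{V_T^{-1}}$ does not decay.

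**Comparisons versus ratings.** Wang et al. (2023) simulate ratings by comparing every item with one fixed reference. That operation is unavailable when comparisons must stay within a context. Guarantees for general reward classes often use eluder dimensions of the reward differences or of their induced losses (Sekhari et al., 2023; Ben Yahmed et al., 2026; Zhang et al., 2026). Our reward class has eluder dimension $\tilde O(d/\alpha^2)$ (Russo and Van Roy, 2013). For its difference class, the contexts in Theorem 1 form an eluder sequence of exponential length. Theorem 1 shows that, for the worst-context gap, this discrepancy affects every algorithm.

**Exponential lower bounds.** Hiding one exceptional query is a classical technique in active learning (Dasgupta, 2004). Known exponential bounds in related models exploit the flat part of the ReLU (Dong et al., 2021; Li et al., 2022), logistic saturation (Jun et al., 2021), or misspecification (Du et al., 2020; Lattimore et al., 2020). The last two works use nearly orthogonal vectors, as we do. Liu et al. (2023) study regret when misspecification is proportional to the gap. Our instances are well specified, strictly monotone and unsaturated.

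**Techniques.** Verify-ADB follows the estimation-to-decisions approach of Foster et al. (2021). Trace–rank arguments appear in Alon (2009) and Russo and Van Roy (2016). Shalev-Shwartz et al. (2011) use tensor-power embeddings for analytic activations. The final selection rule is Landau's (1953) argument for kings in tournaments. To our knowledge, the cancellation constructions of Section 3 and the use of the multiplier $\Psi$ are new.

## 7 Conclusion

One strictly increasing neuron can make worst-context preference learning exponentially expensive. Small network size, low eluder dimension of the rewards, and low regret therefore do not imply a small worst-context gap. For the leaky ReLU, our bounds differ by polynomial factors and small shifts in the arguments of $N$. The numerical value of $E(\eta)$ is a question about perturbed identity matrices that we do not resolve. We also leave open whether every real-analytic activation in $\mathcal G_\alpha$ has polynomial cost, and whether Theorem 4 can be achieved in polynomial time.

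## A Leftover Proofs

We begin with the known matrix estimates used below.

**Fact 1.** *Let $\beta\in(0,1)$.*

1. *$N_0(d,\beta)\ge(1-\beta^2)^{-(d-1)/2}$ for $d\ge2$.*
2. *$N_0(d,\beta)\ge(\sqrt d/2)^{\beta\sqrt d/2}$ for $d\ge4$ (DeVore, 2007).*
3. *$N(d,\beta)\le2d^{\lceil11\beta^2d\rceil}$ for $\beta\le1/4$ (by the method of Alon, 2009).*
4. *$N(d,\beta)\le e^{O(d)}(1-\beta)^{-(d-1)/2}$.*
5. *A matrix of rank at most $d$ with entries in $[-1,1]$ can be written as $M_{ij}=\langle u_i,v_j\rangle$, with $u_i,v_j\in\mathbb R^d$, $\|u_i\|\le\sqrt d$ and $\|v_j\|\le1$.*

*Proof.* (1) For a uniform unit vector $u$, the variable $1-u_1^2$ has density proportional to $x^{(d-3)/2}(1-x)^{-1/2}$. The second factor is increasing, so rescaling the integral gives $\mathbb P(|u_1|>\beta)\le(1-\beta^2)^{(d-1)/2}$. The corresponding double caps around a maximal admissible family cover the sphere.

(2) Take a power of two $Q\in(\sqrt d/2,\sqrt d]$. The graphs of distinct polynomials of degree at most $\lfloor\beta Q\rfloor$ over $\mathbb F_Q$ share at most $\beta Q$ points. Their normalized indicator vectors form an admissible family in $\mathbb R^{Q^2}$ of size at least $Q^{\beta Q}$.

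(3) Let $k=\lceil11\beta^2d\rceil$. The entrywise $k$-th power $A$ of an admissible $n\times n$ matrix has rank at most $D=\binom{d+k-1}k\le d^k$. Also, $D\beta^{2k}\le(e\beta^2(1+d/k))^k\le1/2$. The inequality $(\operatorname{tr}A)^2\le\operatorname{rank}(A)\|A\|_F^2$ gives $n^2\le D(n+n^2\beta^{2k})$, so $n\le2D$.

(4) Naszódi et al. (2020) prove the following. For a convex body $K\subset\mathbb R^d$ with centroid $0$ and any $\xi\in(0,1/2)$, there is a polytope $P$ with at most $e^{O(d)}\xi^{-(d-1)/2}$ vertices and $(1-\xi)K\subset P\subset K$.

Apply this within the column space of an admissible matrix, with $K$ the symmetric convex hull of the columns and $\xi=(1-\beta)/3$. For each $i$, some vertex $x$ of $P$ has $x_i\ge1-\xi$. These vertices are distinct, since $x_i+x_j\le1+\beta<2-2\xi$ on $K$ for $i\ne j$.

(5) This is a standard consequence of John's theorem (Linial et al., 2007). ∎

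### A.1 Proofs of Theorem 1, Corollary 1 and Theorem 2

**Lemma 3.** *Consider contexts $1,\dots,n$, arms $1,2$, and parameters $\theta_0,\dots,\theta_n$. Write $m_{ij}=m_{\theta_j}(i,1,2)$. Suppose that, for all $i$ and all $j\ne i$,*
$$m_{i0}>\varepsilon,\qquad m_{ii}<-\varepsilon,\qquad|m_{ii}-m_{i0}|\le A,\qquad|m_{ij}-m_{i0}|\le B.$$
*Then $T^\star_g\ge8\log\frac1{4\delta}\big/\big(A^2/n+B^2\big)$.*

*Proof.* Fix a successful learner with budget $T$. Let $\mathbb P_j$ be the law of its transcript and output under $\theta_j$. Under $\mathbb P_0$, some context $j$ is queried at most $T/n$ times in expectation.

Since $\dot\mu\le1/4$, the KL divergence between Bernoulli laws with logits $x$ and $x'$ is at most $(x-x')^2/8$. The chain rule therefore gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le T(A^2/n+B^2)/8.$$
Success requires $\pi(j)=1$ under $\theta_0$ and $\pi(j)=2$ under $\theta_j$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-\mathrm{KL}(\mathbb P_0\|\mathbb P_j)}$, and the claim follows. ∎

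**Proof of Theorem 1.** Let $M$ be a matrix of order $n=N(d-1,\eta_\tau)$ as in the definition of $N$. Factor it as $M_{ij}=\langle u_i,v_j\rangle$ in $\mathbb R^{d-1}$, with $\|u_i\|\le L$ and $\|v_j\|\le1$. Fact 1 allows $L=\sqrt d$. For the statement with $N_0$, use a Gram matrix and $L=1$.

Put $v_0=0$ and $h=2\varepsilon/\tau$, and define
$$\theta_j=\frac{(v_j,1)}{\sqrt2},\qquad\varphi(i,1)=\frac h{\sqrt2}\Big(\frac{u_i}{\eta_\tau},1\Big),\qquad\varphi(i,2)=\frac h{\sqrt2\,\alpha}\Big(\frac{u_i}{\eta_\tau},-1\Big).$$
Since $\eta_\tau\ge\eta/2$, every feature has norm at most $hL/(\alpha\eta_\tau)\le4\varepsilon L/(\alpha\eta\tau)\le1$.

Let $w=\langle u_i,v_j\rangle/\eta_\tau$. Under $\theta_j$, the two scores in context $i$ are
$$s=\tfrac h2(w+1),\qquad t=\tfrac h{2\alpha}(w-1).$$
If $j\ne i$, including $j=0$, then $|w|\le1$. Hence $t\le0\le s$ and
$$m_{ij}=s-\alpha t=h.$$
If $j=i$, then $w=1/\eta_\tau>1$. Both scores are positive, so
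$$m_{ii}=s-t=\frac h{2\alpha}\big(1+\alpha-(1-\alpha)w\big)=-\tau h=-2\varepsilon.$$
Apply Lemma 3 with $A=2h$ and $B=0$. ∎

**Proof of Corollary 1.** Use the $N_0$ version of Theorem 1 and Fact 1(1). Taking $\tau=1$ and using $\eta_1\ge\eta/2$ gives the first bound. For the second, note that
$$1-\eta_\tau^2=\frac{4\alpha(1+\tau)(1+\alpha\tau)}{(1+\alpha+2\alpha\tau)^2}\le\frac{4\alpha(1+\tau)}{(1+\alpha)^2}.$$
Take $\tau=1/d$ and use $(1+1/d)^{-(d-2)/2}\ge1/2$. ∎

**Proof of Theorem 2.** Let $u_1,\dots,u_n\in\mathbb R^{d-1}$ be unit vectors with $|\langle u_i,u_j\rangle|\le\beta\le1/4$ for $i\ne j$. Put $u_0=0$ and $h=60\varepsilon\le1/3$, and define
$$\theta_j=\frac{(u_j,1)}{\sqrt2},\qquad\varphi(i,2)=\frac{\sqrt2}5(-2u_i,1),\qquad\varphi(i,1)=(1+h)\varphi(i,2).$$
All of these vectors lie in $\mathbb B^d$. The scores are $t=(1-2\langle u_i,u_j\rangle)/5$ and $s=(1+h)t$. For any $g\in\mathcal G_{1/10}$, both $m_{i0}$ and $-m_{ii}$ lie in $[h/50,h/5]=[1.2\varepsilon,12\varepsilon]$. We may therefore take $A=24\varepsilon$ in Lemma 3. For $j\ne i$, both scores lie in $[0.1,0.4]$.

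(1) Choose a $C^\infty$ function $\gamma:[-1,1]\to(1/10,1)$ that equals $1/(20x)$ on $[0.1,0.4]$, and let $g'=\gamma$. Then $m_{ij}=\frac1{20}\log(1+h)$ for every $j\ne i$, so $B=0$. Take $\beta=1/4$ and apply Fact 1(1) and Lemma 3.

(2) Write $\gamma(x)=p(x)+(x-1/5)^k\omega(x)$, with $p$ a polynomial and $\omega$ continuous. Replace $\omega$ by a sufficiently accurate uniform polynomial approximation. This gives a polynomial $\gamma_k:[-1,1]\to[1/10,1]$ with $|\gamma_k(x)-\gamma(x)|\le|x-1/5|^k$. Let $g'=\gamma_k$.

Take $\beta=4k/\sqrt{d-1}$, which is at most $1/4$ for large $d$. Fact 1(2) allows $n\ge((d-1)/4)^k$. For $j\ne i$, both scores are within $O_k(d^{-1/2})$ of $1/5$, and they differ by at most $h$. Hence
$$m_{ij}=\tfrac1{20}\log(1+h)+O_k(\varepsilon d^{-k/2}).$$
Lemma 3 applies with $B=O_k(\varepsilon d^{-k/2})$. ∎

### A.2 Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Let $\vartheta_1,\dots,\vartheta_n\in\Theta$ be the parameters that refute $r$. If there are none, any distribution is a design. Otherwise, choose a witnessing triplet $q_i$ for each $\vartheta_i$, and let $x_i,x_i'$ be its two feature vectors. In this proof, write $r_i=r(q_i)$ and $m_{ij}=m_{\vartheta_j}(q_i)$. Thus $r_i\ge0$ and $m_{ii}<-\zeta$.

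It suffices to prove that every probability vector $w$ satisfies
$$\sum_{i,j}w_iw_j(r_i-m_{ij})^2\ge\zeta^2/H.\tag{2}$$
Indeed, (2) gives $\min_w\max_\rho\sum_{i,j}\rho_iw_j(r_i-m_{ij})^2\ge\zeta^2/H$. The minimax theorem then provides an $H$-design supported on $q_1,\dots,q_n$.

*Part 1.* Join distinct indices $i,j$ by an edge if $|r_i-m_{ij}|$ or $|r_j-m_{ji}|$ exceeds $\alpha\eta\zeta$. We claim that every independent set $I$ has size at most $N=N(d+1,\eta)$.

The matrix $Z_{ij}=\langle\vartheta_j,x_i-x_i'\rangle$ has rank at most $d$. By Assumption 1, $Z_{ij}=\lambda_{ij}m_{ij}$ for some $\lambda_{ij}\in[1,1/\alpha]$. In particular, $Z_{ii}<-\zeta$.

The interval $[r_i,r_i/\alpha]$ has midpoint $z_i=r_i(1+\alpha)/(2\alpha)$ and half-length $\eta z_i$. For distinct $i,j\in I$, the entry $Z_{ij}$ is within $\eta\zeta$ of this interval. Therefore
$$|z_i-Z_{ij}|\le\eta(z_i+\zeta)\le\eta(z_i-Z_{ii}).$$
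The matrix $\big((z_i-Z_{ij})/(z_i-Z_{ii})\big)_{i,j\in I}$ has rank at most $d+1$, unit diagonal, and off-diagonal entries in $[-\eta,\eta]$. This proves the claim.

The theorem of Motzkin and Straus (1965) states that a graph with adjacency matrix $G$ and independence number at most $N$ satisfies $w^\top(G+\mathrm{Id})w\ge1/N$ for every probability vector $w$. The inequality $|r_i-m_{ij}|>\alpha\eta\zeta$ holds for every diagonal pair and for at least one orientation of every edge. The left side of (2) is therefore at least $(\alpha\eta\zeta)^2/(2N)$.

*Part 2.* Let $\Psi$ be as in Definition 1, and let $P(s,t)=(g(s)-g(t))\Psi(s,t)$. Put
$$W=\sum|\psi_{\ell\ell'}|,\qquad\xi=\sum_{\ell+\ell'>k}|\psi_{\ell\ell'}|<1,\qquad D=\binom{d+k}k.$$
Let $s_{ij}=\langle\vartheta_j,x_i\rangle$ and $t_{ij}=\langle\vartheta_j,x_i'\rangle$, and write $\Psi_{ij}$ and $P_{ij}$ for the values at $(s_{ij},t_{ij})$. Set $b_i=(r_i-m_{ii})\Psi_{ii}\ge r_i+\zeta$, and define
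$$A_{ij}=\frac{\sqrt{w_iw_j}}{b_i}(r_i-m_{ij})\Psi_{ij}=\frac{\sqrt{w_iw_j}}{b_i}\big(r_i\Psi_{ij}-P_{ij}\big).$$
Then $\operatorname{tr}A=1$. Split $A=F+R$, where
$$R_{ij}=\sum_{\ell+\ell'>k}\psi_{\ell\ell'}\,\sqrt{w_iw_j}\,\frac{r_i}{b_i}\,s_{ij}^{\ell}t_{ij}^{\ell'}.$$

Row $i$ of $F$ has the form $(\sqrt{w_j}\,p_i(\vartheta_j))_j$ for a polynomial $p_i$ of degree at most $k$ in $d$ variables. Hence $\operatorname{rank}F\le D$.

The matrix that multiplies $\psi_{\ell\ell'}$ in $R$ equals $XY^\top$, where $X$ and $Y$ have rows
$$\sqrt{w_i}\,\frac{r_i}{b_i}\,x_i^{\otimes\ell}\otimes x_i'^{\otimes\ell'}\qquad\text{and}\qquad\sqrt{w_j}\,\vartheta_j^{\otimes(\ell+\ell')}.$$
Since $0\le r_i/b_i\le1$, both $X$ and $Y$ have Frobenius norm at most one. Thus $XY^\top$ has nuclear norm at most one, and $\|R\|_*\le\xi$.

Let $\Pi$ be the orthogonal projection onto the row space of $F$. Then $F(\mathrm{Id}-\Pi)=0$, so
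$$1=\operatorname{tr}(A\Pi)+\operatorname{tr}\big(R(\mathrm{Id}-\Pi)\big)\le\sqrt D\,\|A\|_F+\xi.$$
Finally, $|\Psi_{ij}|\le W$ and $b_i\ge\zeta$ give
$$\frac{(1-\xi)^2}D\le\|A\|_F^2\le\frac{W^2}{\zeta^2}\sum_{i,j}w_iw_j(r_i-m_{ij})^2.$$
This is (2) with $H=DW^2/(1-\xi)^2$. ∎

**Proof of Lemma 2.** This is the standard Hellinger bound for a Bayesian mixture. Let $p(\cdot|q)$ and $\hat p_t(\cdot|q)$ be the label distributions with logits $m_{\theta^\circ}(q)$ and $r_t(q)$. The product $\prod_t\hat p_t(y_t|q_t)$ is the average likelihood over $\Theta$, so it is at least $|\Theta|^{-1}\prod_tp(y_t|q_t)$.

First suppose that $\theta^\circ$ generates the labels. Define
$$B_t=\mathbb E_{q\sim\rho_t}\sum_y\sqrt{\hat p_t(y|q)\,p(y|q)},\qquad Z=\prod_{t=1}^T\frac1{B_t}\sqrt{\frac{\hat p_t(y_t|q_t)}{p(y_t|q_t)}}.$$
Each factor has conditional mean one, so $\mathbb EZ=1$. By Markov's inequality, $Z\le e/\delta$ except with probability $\delta/e$. On that event,
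$$\sum_t(1-B_t)\le\sum_t\log\frac1{B_t}\le\frac12\log|\Theta|+\log\frac e\delta.$$
For two distributions, one minus their Hellinger affinity is at least half their squared total variation distance. Since $\dot\mu>1/10$ on $[-2,2]$, we obtain
$$1-B_t\ge\tfrac1{200}\,\mathbb E_{q\sim\rho_t}\big(r_t(q)-m_{\theta^\circ}(q)\big)^2.$$
This proves the bound under $\theta^\circ$, with failure probability $\delta/e$.

The function $\log\mu$ is 1-Lipschitz, and $|m_\theta-m_{\theta^\circ}|\le1/T$. Generating the labels from $\theta$ therefore increases the probability of any event by a factor of at most $e$. ∎

### A.3 Proofs of Theorems 3 and 4 and Corollary 2

**Proof of Theorems 3 and 4.** Take $H$ from the relevant part of Lemma 1. For a sufficiently large absolute constant $C$, the budget
$$T=\Big\lceil\frac{CH}{\varepsilon^2}\Big(d\log\frac{Hd}\varepsilon+\log\frac1\delta\Big)\Big\rceil$$
satisfies $T>2H\Gamma_T/\zeta^2$ and $T\ge3/\varepsilon$.

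Work on the event of Lemma 2. Each round in which $\theta^\circ$ refutes $r_t$ contributes at least $\zeta^2/H$ to the sum in that lemma. Hence there are fewer than $T/2$ such rounds.

Fix a context $c$. If $a\to b$, then some unrefuted guess has $r_t(c,a,b)\ge0$. It follows that $m_{\theta^\circ}(c,a,b)\ge-\zeta$.

By antisymmetry of the guesses, every pair satisfies $a\to b$ or $b\to a$, and every arm satisfies $a\to a$. We claim that $a=\pi(c)$ reaches every arm in at most two steps. An arm $b$ not reached in this way would point to every out-neighbor of $a$ and also to itself. It would then have more out-neighbors than $a$, a contradiction.

Reward differences add along a path, so the gap under $\theta^\circ$ is at most $2\zeta$. Under $\theta$, it is at most $2\zeta+1/T\le\varepsilon$. ∎

**Proof of Corollary 2.** (1) Theorem 3 bounds the rate by $E(\eta)$ for every $g\in\mathcal G_\alpha$. For fixed $\tau$ and large $d$, Theorem 1 applies with $\varepsilon=d^{-2}$, and it bounds the rate of $g_\alpha$ below by $E(\eta_\tau)$. As $\tau\downarrow0$, we have $\eta_\tau\uparrow\eta$. The function $E$ is finite and nondecreasing, so it has at most countably many discontinuities. The numerical bounds follow from parts 1 and 4 of Fact 1, using $1-\eta^2=4\alpha/(1+\alpha)^2$ and $1-\eta\ge\alpha$.

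(2) Let $\eta^{(d)}=(1-\alpha_d)/(1+\alpha_d)$. Suppose that $\eta^{(d)}\le C/\sqrt{d+1}$. The class $\mathcal G_\alpha$ grows as $\alpha$ decreases, so for large $d$ we may apply Theorem 3 with $\eta=C/\sqrt{d+1}$. By Fact 1(3), $H$ is polynomial in $d$. For the finitely many remaining dimensions, apply Theorem 3 with $\alpha=1/2$.

Conversely, suppose that $\eta^{(d)}\sqrt d\to\infty$ along a subsequence. Along it, the $N_0$ version of Theorem 1 eventually applies with $\tau=1$ and $\varepsilon=1/d$. Fact 1(2) then gives a lower bound of $d^{\omega(1)}$. ∎

### A.4 Proofs of Propositions 1 and 2

**Proof of Proposition 1.** (1) We use a barycentric spanner (Awerbuch and Kleinberg, 2004). Choose features that form a basis of the feature span and whose absolute determinant is at least half the supremum. By Cramer's rule, every feature is a combination of them with coefficients in $[-2,2]$.

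Estimate each basis reward to within $\alpha\varepsilon/(4d)$, using $O(d^2(\alpha\varepsilon)^{-2}\log(d/\delta))$ ratings for each. Clip the estimates to the range of $g$ and invert $g$. This determines every score to within $\varepsilon/2$, so the greedy policy has gap at most $\varepsilon$.

(2) We use inverse gap weighting (Abe and Long, 1999; see Saha and Krishnamurthy, 2022, for dueling feedback). Measuring regret under $\theta^\circ$ changes the total by at most one. In round $t$, put $r=r_t(c_t,1,2)$, $m=m_{\theta^\circ}(c_t,1,2)$ and $x=|r-m|$. With probability $p=1/(1+\lambda|r|)$, compare the two arms. Otherwise, play the arm favored by $r$ twice.

The first option contributes expected regret $p|m|/2$, and
$$p|m|\le p|r|+px\le2/\lambda+\lambda px^2.$$
The second contributes only if the favored arm is sub-optimal. In that case $x=|r|+|m|$, and
$$|m|\le x\le\frac1\lambda+\frac{\lambda x^2}{1+\lambda x}\le\frac1\lambda+\lambda px^2.$$
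Lemma 2 with $\delta=1/T$ bounds the expected sum of $px^2$ by $O(d\log T)$. Take $\lambda=\sqrt{T/(d\log T)}$. ∎

**Proof of Proposition 2.** For a polynomial, take $\Psi=1$.

*Injective extensions.* The divided difference $(g(s)-g(t))/(s-t)$ is holomorphic and zero-free on the bidisc of radius $R$. Its reciprocal $\Psi$ therefore has absolutely summable Taylor coefficients, and it is positive on $[-1,1]^2$. The sine is injective on $|z|<\pi/2$. The softplus is holomorphic and injective on $|z|<\pi$.

*Hyperbolic tangent.* Let $p(v)=v\prod_{j=1}^{\lceil R\rceil}\big(1+R^2v^2/(\pi j)^2\big)$ and
$$\Psi(s,t)=\cosh(Rs)\cosh(Rt)\,\frac{R\,p(s-t)}{\sinh(R(s-t))}.$$
The zeros of $p$ cancel all poles with $|s-t|<\pi$. So $\Psi$ is holomorphic on the bidisc of radius $\pi/2$ and positive on $[-1,1]^2$. Moreover, $(g(s)-g(t))\Psi(s,t)=p(s-t)$.

*Explicit orders.* Put $u=(s+t)/2$ and $v=(s-t)/2$. The sum of absolute coefficients is submultiplicative, and it equals one for both $u$ and $v$. The Taylor coefficients of $v/\sin v$ are the absolute values of those of $v/\sinh v$.

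For the sigmoid, take
$$\Psi=\frac{s-t}{4(\mu(s)-\mu(t))}=\cosh\frac s2\,\cosh\frac t2\;\frac v{\sinh v}.$$
Then $\Psi\ge1$ because $\dot\mu\le1/4$. Its non-constant coefficients have absolute sum at most $\cosh^2(1/2)/\sin1-1<0.52$. So the sigmoid is tame of order $1$.

For the sine, take
$$\Psi=\frac{s-t}{\sin s-\sin t}=\frac1{\cos u}\cdot\frac v{\sin v}\ge1.$$
Its coefficients of degree above two have absolute sum at most $\frac1{\cos1\,\sin1}-(1+\frac12+\frac16)<0.54$. So the sine is tame of order $2$.

*Lower bound.* We use the hypercube argument familiar from the linear case. Let the contexts be the unit vectors, with $\varphi(c,1)=c$ and $\varphi(c,2)=0$. Put $b=3\varepsilon/\alpha$ and $\theta_\sigma=b\sigma/\sqrt d$ for $\sigma\in\{\pm1\}^d$.

Suppose one policy has gap at most $\varepsilon$ under both $\theta_\sigma$ and $\theta_{\sigma'}$. In the context parallel to $\theta_\sigma-\theta_{\sigma'}$, the first arm has scores $\pm\|\theta_\sigma-\theta_{\sigma'}\|/2$ under the two parameters. Hence $\|\theta_\sigma-\theta_{\sigma'}\|\le2\varepsilon/\alpha$, so $\sigma$ and $\sigma'$ differ in at most $d/9$ coordinates. A successful learner thus yields an estimator of $\sigma$ with expected Hamming error at most $d/9+d/8<d/4$.

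Flipping coordinate $i$ contributes at most $b^2c_i^2/(2d)$ to the KL divergence for each query at context $c$. Averaged over $i$ and $\sigma$, the divergence between transcripts is at most $Tb^2/(2d^2)$. Assouad's lemma, with the inequalities of Pinsker and Jensen, bounds the average Hamming error below by
$$\frac d2\Big(1-\sqrt{\frac{Tb^2}{4d^2}}\Big).$$
Therefore $T\ge d^2/b^2=\alpha^2d^2/(9\varepsilon^2)$. ∎
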